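\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb R}
\newcommand{\Q}{\mathbb Q}
\newcommand{\Sym}{\mathrm{Sym}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\td}{\operatorname{td}}
\newcommand{\diag}{\operatorname{diag}}

\title{Inverting Euclidean Network Trajectories:\\
Sharp Thresholds for Snapshots, Change Points, and Modes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A summary of a dynamic network is easier to interpret when we know which changes it cannot tell apart. Multiscale Euclidean Network Trajectories (MENT) summarize an undirected network of latent dimension $d$ by one trajectory for each of $d$ modes. Each trajectory is defined up to its own rigid motion, and none explicitly records how the modes interact. We ask whether the trajectories nevertheless determine the increments of the latent connectivity matrix, up to one common orthogonal conjugation and one sign. For almost every sequence, they do so exactly when there are at least $d+1$ snapshots. With $d$ snapshots the number of solutions is finite and even. With $3\le T<d$ snapshots the solutions form a family of dimension $d(T-2)(d-T)/2$. For piecewise constant dynamics, the threshold is $d$ change points. We also determine, for long sequences, how many modes can be dropped. The trace trajectory and the leading $d-r$ modes suffice if and only if $8(d-r)>(r-1)(r+1)(r+2)$, so about $2d^{1/3}$ modes are redundant. When all modes are retained, the inversion is stable and inherits the known estimation rate of the mode-wise distances.
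\end{abstract}

\section{Introduction}

A network observed over time is often studied through a curve with one point per snapshot. Such curves are used to locate changes and to compare networks with different node sets. These uses raise an inverse question: if two networks produce the same curves, did they change in the same way?

Euclidean mirrors build one curve by applying classical multidimensional scaling (CMDS) to distances between snapshots~\cite{athreya,chen24}, and they have been used to cluster dynamic networks~\cite{zheng}. Ezoe and Hisano~\cite{ment} refined this approach in the multilayer random dot product graph model~\cite{jones}. Their Multiscale Euclidean Network Trajectories (MENT) split a global distance along the eigenvectors of an aggregated second-moment operator and produce one curve per mode. The available identifiability results run forward, showing that the model determines the distances~\cite{arroyo,zheng,ment}. Other recent work studies the information lost when node labels are shuffled~\cite{chen26}, and the recovery of latent dynamics from complete probability matrices~\cite{dallariva}. To our knowledge, it has not been asked whether mode-wise trajectories can be inverted.

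A second line of work recovers signals from Gram matrices. The closest general result is the transversality theorem of Bendory, Dym, Edidin and Suresh~\cite{bendory}. It gives generic uniqueness when the signal lies in a \emph{generic linear image} of a semialgebraic set whose dimension is below the codimension of the ambiguity orbits. Our constraint set is fixed by the network model and is not in general position, so that theorem does not apply. Rigidity theory does treat fixed constraint patterns, including pairwise distances~\cite{connelly,hendrickson,ght} and polynomial measurements on hypergraphs~\cite{cmnt}. We borrow its stresses and its parity argument. Our problem has the additional feature that the measurement directions are eigenvectors computed from the unknown.

Inversion is possible because the network is undirected. Let $B(t)$ be the symmetric connectivity matrix, written in the basis of modes. Trajectory $k$ shows the $k$th column of $B(t)$ moving in $\R^d$, in an unknown frame. Columns $j$ and $k$ share an entry, so each increment imposes $\binom d2$ equations on the $d$ frames. The modes diagonalize the aggregated operator, which imposes $\binom d2$ more. Hence $T$ snapshots give $T\binom d2$ equations for $d\binom d2$ unknowns. We prove that this count locates the threshold exactly. Counting can also mislead here. For a sequence with $\binom{d+1}2$ increments, comparing the parameters of the Gram matrices with the unknowns suggests that the trace and about $d/4$ modes should suffice. In fact all but about $2d^{1/3}$ modes are needed.

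We make three contributions. First, we determine the generic solution set for every latent dimension and every number of snapshots or change points. Second, we find the exact number of modes that a long sequence requires. Third, we show that the inversion is stable, and that with $2d$ snapshots the interaction of any two modes can be read from their trajectories by linear algebra.

\section{Completeness of Mode-wise Geometry}

\subsection{Setup and temporal designs}

We use the model of~\cite{ment} with latent dimension $d\ge2$ and times $\mathcal T=\{1,\dots,T\}$. The $n$ nodes have independent copies $\chi_i$ of a bounded anchor vector $\chi\in\R^d$ with $\mathbb E[\chi\chi^\top]=I_d$. The dynamic position is $\phi(t)=B(t)\chi$, where $B(t)$ is symmetric and invertible. Given the anchors, edges are independent with probabilities $\chi_i^\top B(t)\chi_j$. The second-moment operators are therefore matrix squares:
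\[
M(t,s)=\mathbb E\bigl[(\phi(t)-\phi(s))(\phi(t)-\phi(s))^\top\bigr]=(B(t)-B(s))^2 .
\]
For a set $\mathcal S$ of time pairs, the \emph{modes} $u_1,\dots,u_d$ are orthonormal eigenvectors of $\mathcal M=\sum_{(t,s)\in\mathcal S}M(t,s)$, with eigenvalues $\lambda_1\ge\dots\ge\lambda_d$. The mode-wise and trace distances are
\[
d_k(t,s)=\|(B(t)-B(s))u_k\|,\qquad d_{\mathrm{tr}}(t,s)=\|B(t)-B(s)\|_F .
\]
We keep all nonzero CMDS coordinates, of which a mode has at most $d$. Knowing a trajectory up to rigid motion is then the same as knowing its distances.

\begin{assumption}[Connected aggregation]
The graph with vertex set $\mathcal T$ and edge set $\mathcal S$ is connected.
\end{assumption}

This assumption is in force throughout. It covers both choices proposed in~\cite{ment}, namely adjacent pairs and all pairs.

\begin{definition}[Temporal design]
A design of dimension $m\ge1$ consists of linearly independent functions $h_1,\dots,h_m:\mathcal T\to\R$ with $h_a(1)=0$. A sequence follows the design if
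\[
B(t)=B(1)+\sum_{a=1}^m h_a(t)B_a
\]
for symmetric matrices $B_1,\dots,B_m$. ``Almost every'' refers to Lebesgue measure on $(B_1,\dots,B_m)$.
\end{definition}

Unrestricted sequences have $m=T-1$. Piecewise constant sequences with $q$ prescribed change points have $m=q$. Continuous piecewise linear sequences with $q$ prescribed interior knots in $\mathcal T$ have $m=q+1$. In every design, $\mathcal M$ has simple spectrum for almost every sequence.

\subsection{Equivalent dynamics}

The distances do not depend on the baseline $B(1)$, the orientation of the latent space, or the overall sign of the increments. They also do not depend on the law of $\chi$ beyond its second moment. The most they can determine is the following class.

\begin{definition}[Equivalence and matches]
Sequences $B$ and $B'$ are \emph{equivalent} if there are $W\in\mathbb O(d)$ and $\sigma\in\{\pm1\}$ with
\[
B'(t)-B'(s)=\sigma\,W(B(t)-B(s))W^\top\qquad(t,s\in\mathcal T).
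\]
For $1\le K\le d$, a \emph{$K$-match} of $B$ is a sequence $B'$ of real symmetric $d\times d$ matrices with the same distances $d_{\mathrm{tr}},d_1,\dots,d_K$, computed from an ordered eigenbasis of its own aggregated operator. We call $B$ \emph{$K$-determined} if all its $K$-matches are equivalent to it.
\end{definition}

\textbf{Remark.} A match is not required to be generic or to follow the design. We also ignore the constraint that probabilities lie in $[0,1]$, which only strengthens the uniqueness results. The non-uniqueness results hold for valid models as well. For a balanced stochastic block model, the admissible matrices contain a Frobenius ball. If $B(1)$ is its center and $B$ stays in it, then so does every match translated to start at $B(1)$, because the trace distances agree.

\subsection{The snapshot threshold}

Our main theorem describes the matches when all modes are retained.

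\begin{theorem}[Snapshot threshold]\label{thm:snap}
Fix a design of dimension $m$. For almost every sequence $B$, the following holds.
\begin{enumerate}
\item[(i)] If $m\ge d$, then $B$ is $d$-determined.
\item[(ii)] If $m=d-1$, the number of equivalence classes of $d$-matches is finite and even.
\item[(iii)] If $2\le m\le d-2$, the classes of $d$-matches near $B$ form a manifold of dimension $\frac d2(m-1)(d-1-m)$.
\item[(iv)] If $m=1$, there are exactly $2^{d-1}$ classes of $d$-matches.
\end{enumerate}
\end{theorem}

Thus $d+1$ unrestricted snapshots are necessary and sufficient. So are $d$ level changes, or $d-1$ slope changes, however long the observation period is. See Appendices~\ref{app:local} and~\ref{app:global} for the proof.

The mode-wise distances keep only the diagonal entries of $M(t,s)$ in the basis of modes. The next result shows what this compression costs.

\begin{proposition}[Full operators]\label{prop:op}
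If $m\ge2$, then for almost every $B$, every symmetric sequence with the same operators $M(t,s)$, up to a common orthogonal conjugation, is equivalent to $B$.
\end{proposition}

Passing from operators to trajectories therefore raises the required number of snapshots from $3$ to $d+1$. From that point on, it generically loses nothing. The proof is in Appendix~\ref{app:recon}.

\subsection{The mode threshold}

In practice only the leading modes are inspected, together with the trace trajectory. Since $d_{\mathrm{tr}}^2=\sum_kd_k^2$, one mode can always be dropped. The following theorem gives the exact number for long sequences.

\begin{theorem}[Mode threshold]\label{thm:modes}
Let $m\ge\binom{d+1}2$, $1\le K\le d$ and $r=d-K$. Almost every sequence is $K$-determined if and only if
\begin{equation}\label{eq:thr}
8K>(r-1)(r+1)(r+2).
\end{equation}
If the reverse strict inequality holds, almost every sequence has a continuum of inequivalent $K$-matches. In the case of equality, almost every sequence with $\lambda_K>\sum_{k>K}\lambda_k$ has an inequivalent $K$-match.
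\end{theorem}

The largest admissible $r$ is $2d^{1/3}+O(1)$. The obstruction comes from the $r\times r$ block of interactions among the omitted modes. The distances see this block only up to an isometry of a space of dimension $\binom{r+1}2$, and these isometries have $r(r-1)(r+1)(r+2)/8$ parameters. Requiring the retained modes to remain eigenvectors imposes $Kr$ equations on them. Appendix~\ref{app:modes} proves that no other obstruction occurs.

\section{Reconstruction and Estimation}

\subsection{Coupling curves}

Let $J=I_T-T^{-1}\mathbf 1\mathbf 1^\top$, and let $E_k=-\frac12J[d_k(t,s)^2]J$ be the CMDS Gram matrix of mode $k$. We call
\[
\beta_{jk}=J\bigl(u_j^\top B(t)u_k\bigr)_{t\in\mathcal T}\in\R^T
\]
the \emph{coupling curve} of modes $j$ and $k$.

\begin{proposition}[Recovery of coupling curves]\label{prop:coupling}
Let $j\ne k$, and suppose that the $2d-1$ coupling curves involving $j$ or $k$ are linearly independent. This holds almost everywhere if $m\ge2d-1$. Then
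\[
\operatorname{range}(E_j)\cap\operatorname{range}(E_k)=\R\,\beta_{jk},
\qquad \beta_{jk}^\top E_k^{+}\beta_{jk}=1,
\]
where $E_k^+$ is the pseudoinverse.
\end{proposition}

In this case the two trajectories have exactly one temporal pattern in common, and it is their coupling curve. The second identity fixes its scale, leaving only a sign.

\subsection{Stable inversion}

Define
\[
\operatorname{dist}(B,B')=\min_{\sigma\in\{\pm1\},\,W\in\mathbb O(d)}\ \max_{t}
\bigl\|B'(t)-B'(1)-\sigma W(B(t)-B(1))W^\top\bigr\|_F .
\]

\begin{theorem}[Stability]\label{thm:stab}
Fix a design with $m\ge d$. For almost every $B$ there are $c,\varepsilon_0>0$ with the following property. If $B'$ follows the design and
$\varepsilon=\max_{k,t,s}|d_k'(t,s)^2-d_k(t,s)^2|\le\varepsilon_0$, then $\operatorname{dist}(B,B')\le c\,\varepsilon$.
\end{theorem}

For fixed $T$ and simple spectrum of $\mathcal M$, the spectral estimator of~\cite[Appendix~D]{ment} satisfies
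$\max_{k,t,s}|\hat d_k(t,s)^2-d_k(t,s)^2|=O(n^{-1/2}\log n)$ almost surely. Let $\hat B$ be a sequence in the design that minimizes the maximum discrepancy from these estimated squared distances. It fits at least as well as $B$, so the triangle inequality and Theorem~\ref{thm:stab} give
\[
\operatorname{dist}(B,\hat B)=O(n^{-1/2}\log n)\qquad\text{a.s.}
\]
Hence a reader who has only the design and the estimated trajectories can recover the dynamics at this rate. Appendix~\ref{app:recon} contains the proofs for this section.

\section{Examples}

\textbf{Two communities:} Take $d=2$ and $T=2$ in a balanced block model. The increments $\diag(2\delta,\delta)$ and $\diag(2\delta,-\delta)$ have identical trajectories. In the first, both communities become denser, while in the second one of them thins out. By Theorem~\ref{thm:snap}, generic sequences of three snapshots have no such ambiguity.

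\textbf{Commuting dynamics:} The synthetic benchmarks of~\cite{ment} have the form $B(t)=\sum_k\xi_k(t)u_ku_k^\top$. Reversing the increments of a single $\xi_k$ preserves every $M(t,s)$, whatever the value of $T$. So ``almost every'' cannot be replaced by ``every'' in our uniqueness results. The relative signs of the modes are identified through their coupling, which vanishes here.

\textbf{Dimension 32:} The two real-data analyses in~\cite{ment} use $d=32$, with $T=80$ and $T=165$. For generic dynamics of this dimension, $33$ snapshots give uniqueness and $64$ allow Proposition~\ref{prop:coupling} to be used. For $T\ge529$, the trace and $27$ modes suffice, whereas the trace and $26$ modes leave a continuum of solutions.

\section{Conclusion}

Mode-wise trajectories are a complete invariant of generic undirected connectivity dynamics exactly when the number of snapshots exceeds the latent dimension. For long sequences they remain complete after about $2d^{1/3}$ modes are dropped, and no more can be dropped. These results concern trajectories with all their CMDS coordinates. We have not determined how many coordinates can be discarded, nor the mode threshold for $m<\binom{d+1}2$. We also do not give an efficient algorithm at $T=d+1$.

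\appendix

\section{Appendix Guide and Notation}

Appendix~\ref{app:red} restates the problem for linear pencils of symmetric matrices. Appendix~\ref{app:local} computes the rank of the measurement map for $m<d$ and proves Theorem~\ref{thm:snap}(ii)--(iv). Appendix~\ref{app:global} deduces part~(i). Appendix~\ref{app:modes} proves Theorem~\ref{thm:modes}, and Appendix~\ref{app:recon} proves the remaining statements.

\begin{center}
\begin{tabular}{ll}
\toprule
Notation & Meaning\\
\midrule
$\Sym_d$, $N_d$ & Symmetric $d\times d$ matrices and their dimension $\binom{d+1}2$\\
$V_m$ & Tuples $C=(C_1,\dots,C_m)$ of matrices in $\Sym_d$\\
$C(x)$, $v_{ij}$ & The pencil $\sum_ax_aC_a$ and its entries, which are linear forms in $x$\\
$Q_{ij}(C)$ & The quadratic form $(C(x)^2)_{ij}=\sum_kv_{ik}v_{kj}$\\
$F(C)$ & The tuple $(Q_{11}(C),\dots,Q_{dd}(C))$\\
$\mathcal Q(C)$ & The span of the forms $Q_{ij}(C)$ with $i<j$\\
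$\mathcal M_L(C)$ & The matrix $\sum_{a,b}L_{ab}C_aC_b$, for $L\in\Sym_m$\\
$\Gamma$ & The group of maps $C\mapsto\pm DCD$, with $D$ a diagonal sign matrix\\
\bottomrule
\end{tabular}
\end{center}

We identify quadratic forms with symmetric matrices and pair them by $\langle L,Q\rangle=\tr(LQ)$. Thus $\mathcal M_L(C)_{ij}=\langle L,Q_{ij}(C)\rangle$. A list of symmetric matrices is \emph{generic} if its entries on and above the diagonals are algebraically independent over $\Q$. We write $\td(X)$ for the transcendence degree of $\Q(X)$ over $\Q$, and $\td(X/Y)$ for that of $\Q(X,Y)$ over $\Q(Y)$.

\section{Reduction to Symmetric Pencils}\label{app:red}

We identify a sequence in the design with its tuple $B=(B_1,\dots,B_m)$. Put $h(t)=(h_a(t))_a\in\R^m$ and
\[
L=\sum_{(t,s)\in\mathcal S}(h(t)-h(s))(h(t)-h(s))^\top ,
\]
so that $\mathcal M=\mathcal M_L(B)$. The vectors $h(t)$ span $\R^m$, $h(1)=0$, and $\mathcal S$ is connected. Hence $L$ is positive definite. Changing the basis $h_1,\dots,h_m$ replaces $L$ by any positive definite matrix we wish and preserves null sets. Except in Appendix~\ref{app:modes}, we take $L$ generic. Then $(B,L)$ is generic for almost every $B$.

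If $U$ is an ordered orthonormal eigenbasis of $\mathcal M_L(B)$, we call $C=U^\top BU$ a \emph{mode form} of $B$.

\begin{lemma}\label{lem:red}
Every $K$-match of $B$ follows the design. For sequences in the design, $d_k^2$ and $Q_{kk}(C)$ are fixed linear functions of each other. The same holds for $d_{\mathrm{tr}}^2$ and $\tr C(x)^2$.
\end{lemma}

\begin{proof}
By polarization, $d_{\mathrm{tr}}$ determines the Frobenius Gram matrix of the increments $B(t)-B(1)$, and hence the linear relations among them. Every vector orthogonal to $h_1,\dots,h_m$ is such a relation. So each entry of $B'(t)-B'(1)$ lies in the span of the $h_a$. Next, $d_k(t,s)^2$ is the value of $Q_{kk}(C)$ at $h(t)-h(s)$. Polarization recovers the associated bilinear form on the spanning set $\{h(t)\}$. The trace is treated in the same way.
\end{proof}

Let $\mathcal Z_L$ be the set of real $C\in V_m$ for which $\mathcal M_L(C)$ is diagonal with strictly decreasing entries $\lambda_k$. Conjugating $C$ by $\exp(\tau A)$, with $A$ skew-symmetric, changes the $(i,j)$ entry of $\mathcal M_L(C)$ at rate
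\begin{equation}\label{eq:skew}
(\lambda_j-\lambda_i)A_{ij}.
\end{equation}
Hence $\mathcal Z_L$ is a manifold of dimension $mN_d-\binom d2$, and conjugation $\mathbb O(d)\times\mathcal Z_L\to V_m$ is a local diffeomorphism. Its image consists of the tuples with simple spectrum. This set has full measure, since the discriminant of $\mathcal M_L$ is a nonzero polynomial. A conjugation-invariant property therefore holds almost everywhere on $V_m$ if and only if it does on $\mathcal Z_L$.

An orthogonal matrix commuting with a diagonal matrix of simple spectrum is diagonal. By Lemma~\ref{lem:red}, the classes of $d$-matches of $C\in\mathcal Z_L$ are thus the $\Gamma$-orbits in
\begin{equation}\label{eq:fiber}
\{C'\in\mathcal Z_L: F(C')=F(C)\}.
\end{equation}

\section{Solutions below the Snapshot Threshold}\label{app:local}

\subsection{Sums of squares on the complete graph}

The first lemma is the source of the threshold. Its inductive step uses a second-order test in the spirit of prestress stability~\cite{cw}.

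\begin{lemma}\label{lem:graph}
Let $d\ge3$ and $p=d-2$. Assign a real linear form $w_{ij}=w_{ji}$ in $p$ variables to each edge of the complete graph on $d$ vertices. The map
\[
\Phi(w)=\Bigl(\sum_{j\ne i}w_{ij}^2\Bigr)_{i=1}^d
\]
is between spaces of dimension $d(d-1)(d-2)/2$, and its Jacobian determinant is not identically zero.
\end{lemma}

\begin{proof}
For $d=3$ and $w_{ij}=x_1$, the Jacobian is twice the unsigned incidence matrix of a triangle, which is invertible. Assume the claim for $d$. Add a vertex $0$ and a variable $y$. On the edge $0i$ place $z_i=y+\ell_i$, where $\ell_i=x_i$ for $i\le p$ and $\ell_{p+1}=\ell_{p+2}=0$. On the old edges place forms $w_{ij}$ in $x=(x_1,\dots,x_p)$ such that
\begin{enumerate}
\item[(a)] the Jacobian of the old map is invertible at $w$;
\item[(b)] the $\binom d2$ forms $q_{ij}=w_{ij}(z_i+z_j)$ span the space of quadratic forms in $(x,y)$ with no $y^2$ term, which has dimension $\binom d2-1$.
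\end{enumerate}
Both conditions are Zariski open, so it suffices to satisfy (b) separately. Take $w_{ab}=x_a$ for $a<b\le p+1$, $w_{a,p+2}=x_{a+1}$ for $a<p$, $w_{p,p+2}=0$, and $w_{p+1,p+2}=x_1$. Then $q_{ab}-q_{a,p+1}=x_ax_b$ for $a<b\le p$. The forms $q_{p+1,p+2}=2x_1y$ and $q_{a,p+2}=x_{a+1}(2y+x_a)$ now give every $x_ay$. Finally, $q_{a,p+1}=x_a(2y+x_a)$ gives $x_a^2$.

Let $\omega=(w,z)$ be the new configuration. From now on $\Phi$ denotes the new map, and $\mathcal J$ its Jacobian.

\textbf{Step 1: The cokernel of $\mathcal J(\omega)$ is a line.}
An element of the left kernel is a list of linear functionals $\Omega_0,\dots,\Omega_d$ on quadratic forms such that
\[
(\Omega_i+\Omega_j)(w_{ij}f)=0,\qquad(\Omega_0+\Omega_i)(z_if)=0
\]
for all linear forms $f$ and all distinct $i,j\ge1$. By (a), each $\Omega_i$ with $i\ge1$ vanishes on quadratic forms in $x$. Hence
$\Omega_0(w_{ij}z_i)=-\Omega_i(w_{ij}z_i)=-\Omega_i(w_{ij}y)$, and so
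\[
\Omega_0(q_{ij})=-(\Omega_i+\Omega_j)(w_{ij}y)=0 .
\]
By (b), $\Omega_0$ is a multiple of the functional $[y^2]$ that extracts the coefficient of $y^2$. The equations on the edge $0i$, first with $f=x_a$ and then with $f=y$, give $\Omega_i=-\Omega_0$. Conversely, $\Omega^*=([y^2],-[y^2],\dots,-[y^2])$ satisfies all the equations.

\textbf{Step 2: A kernel vector.}
By (b), there are real numbers $c_{ij}=c_{ji}$, not all zero, with $\sum_{i<j}c_{ij}q_{ij}=0$. Put
\[
\dot z_i=-\sum_{j\ne i}c_{ij}w_{ij},\qquad \dot w_{ij}=c_{ij}y+\eta_{ij}(x),
\]
where the sum runs over old vertices. Half the derivative of $\Phi$ at vertex $0$ is $\sum_iz_i\dot z_i=-\sum_{i<j}c_{ij}q_{ij}=0$. At vertex $i\ge1$ it is
\[
\sum_{j\ne i}w_{ij}\eta_{ij}-\ell_i\sum_{j\ne i}c_{ij}w_{ij}.
\]
By (a), the linear forms $\eta_{ij}$ can be chosen to make all these expressions zero. So $\dot\omega=(\dot w,\dot z)$ spans the kernel.

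\textbf{Step 3: Moving along the kernel.}
The adjugate of $\mathcal J(\omega)$ is a nonzero multiple of $\dot\omega\otimes\Omega^*$. Since $\Phi$ is homogeneous quadratic, $\mathcal J(\omega+\tau\dot\omega)=\mathcal J(\omega)+\tau\mathcal J(\dot\omega)$. By Jacobi's formula, the derivative of its determinant at $\tau=0$ is a nonzero multiple of
\[
\Omega^*\bigl(\mathcal J(\dot\omega)\dot\omega\bigr)=2\,\Omega^*(\Phi(\dot\omega))=-4\sum_{i<j}c_{ij}^2\ne0 .\qedhere
\]
\end{proof}

\subsection{Independence of the measurements}

We pass from the complete graph to pencils by letting $L$ degenerate to rank one.

\begin{lemma}\label{lem:sub}
Let $1\le m\le d-1$, let $(B,L)$ be real and generic, and let $C$ be a mode form of $B$. Then $\td(F(C)/L)=dN_m$, and $F|_{\mathcal Z_L}$ is a submersion at $C$.
\end{lemma}

\begin{proof}
Consider the conjugation-invariant polynomial map
\[
\Pi(B,L)=\Bigl(\tr\bigl(\mathcal M_L(B)^jB(x)^2\bigr)\Bigr)_{j=0}^{d-1}\in(\Sym_m)^d .
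\]
Whenever $\mathcal M_L(C)$ is diagonal, $\Pi(C,L)=\Theta(F(C))$, where
\[
\Theta(G_1,\dots,G_d)=\Bigl(\sum_k\lambda_k^jG_k\Bigr)_{j=0}^{d-1},\qquad\lambda_k=\langle L,G_k\rangle .
\]
The differential of $\Theta$ is invertible when the $\lambda_k$ are distinct. Indeed, if $\dot G$ is in its kernel, pairing with $L$ gives $(j+1)\sum_k\lambda_k^j\dot\lambda_k=0$ for all $j<d$. The Vandermonde matrix is invertible, so $\dot\lambda=0$, and then $\dot G=0$ for the same reason.

Take $m=d-1$ and $L=e_1e_1^\top$. Restrict to tuples with $C_1=\diag(\mu)$ and $\mu_1>\dots>\mu_d>0$. Then $\mathcal M_L(C)=C_1^2$, and
\[
Q_{ii}=\mu_i^2x_1^2+2\mu_ix_1f_i+f_i^2+\sum_{j\ne i}w_{ij}^2,
\]
where $f_i$ and $w_{ij}$ are arbitrary linear forms in the $d-2$ remaining variables. The Jacobian of $F$ in $(\mu,f,w)$ is block triangular. By Lemma~\ref{lem:graph} it is invertible at some point; for $d=2$ only the $\mu$ block is present. So the differential of $\Pi$ in its first argument is surjective there. For this $L$, the outputs involving only $x_1,\dots,x_{m'}$ depend only on the first $m'$ matrices. This gives a point of surjectivity for every smaller $m'$ too.

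Surjectivity is the nonvanishing of a minor with rational coefficients, so it holds at every generic $(B,L)$. By the Jacobian criterion, the $dN_m$ coordinates of $\Pi(B,L)$ are algebraically independent over $\Q(L)$. They lie in $\Q(L,F(C))$, which proves the first claim. By invariance, $\Pi(\cdot,L)|_{\mathcal Z_L}=\Theta\circ F$ is a submersion at $C$, which proves the second.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:snap}(ii)--(iv)}

If $m=1$, every tuple in \eqref{eq:fiber} is a diagonal matrix, because it commutes with its square. Its entries are almost everywhere nonzero and are determined up to sign. This gives $2^d$ tuples and $2^{d-1}$ orbits. It proves (iv), and also (ii) for $d=2$.

Now let $2\le m\le d-1$. We first bound the set of points of $\mathcal Z_L$ fixed by a nontrivial $\gamma\in\Gamma$. Write $\gamma(C)=\pm DCD$, where the eigenspaces of $D$ have dimensions $p$ and $q$. The fixed space $V^\gamma\subset V_m$ is preserved by $\mathbb O(p)\times\mathbb O(q)$. By \eqref{eq:skew}, $\mathcal Z_L\cap V^\gamma$ has codimension at least $\binom p2+\binom q2=\binom d2-pq$ in $V^\gamma$. Its codimension in $\mathcal Z_L$ is therefore at least $\operatorname{codim}V^\gamma-pq$. For the plus sign this equals $(m-1)pq\ge d-1\ge2$. For the minus sign it equals $m(N_p+N_q)-pq\ge d$. So $\Gamma$ acts freely outside a closed semialgebraic set $\mathcal Z^{\mathrm{fix}}\subset\mathcal Z_L$ of codimension at least two.

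By Lemma~\ref{lem:sub}, near almost every $C$ the set \eqref{eq:fiber} is a manifold of dimension
\[
mN_d-\binom d2-dN_m=\frac d2(m-1)(d-1-m).
\]
Since $\Gamma$ is finite and acts freely almost everywhere, this proves (iii).

For $m=d-1$ we use a parity argument as in~\cite{hendrickson,ght}. Let $\mathcal Y$ be the open convex set of all $G\in(\Sym_m)^d$ with $\langle L,G_1\rangle>\dots>\langle L,G_d\rangle$. The map $F:\mathcal Z_L\to\mathcal Y$ is between manifolds of equal dimension. It is proper, because $\sum_k\tr Q_{kk}(C)=\sum_a\|C_a\|_F^2$ and diagonality is a closed condition. Hence $F(\mathcal Z^{\mathrm{fix}})$ is closed in $\mathcal Y$ and semialgebraic of codimension at least two. Its complement $\mathcal Y_0$ is connected.

The induced map $F^{-1}(\mathcal Y_0)/\Gamma\to\mathcal Y_0$ is a proper smooth map of manifolds of equal dimension. All its regular values therefore have finite fibers of the same parity. That parity is even, since no tuple $G$ with a negative eigenvalue is attained. By Sard's theorem, almost every point of $\mathcal Y$ is a regular value in $\mathcal Y_0$. By Lemma~\ref{lem:sub}, $F$ is a local diffeomorphism almost everywhere, so preimages of null sets are null. This proves (ii).\qed

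\section{Uniqueness at the Snapshot Threshold}\label{app:global}

\subsection{Proof strategy}

In this appendix tuples may be complex, and ``orthogonal'' means $O^\top O=I$. Define
\[
\mathcal R(C)=\{C': F(C')=F(C),\ \mathcal Q(C')\subseteq\mathcal Q(C)\}.
\]
This is an algebraic set defined over $\Q(C)$, and it does not involve $L$. The relation $C'\in\mathcal R(C)$ is preserved when both pencils are restricted to a linear subspace of the variables $x$.

We show that every match lies in $\mathcal R(C)$. We then restrict the pencil to a subspace of dimension $d-1$ on which the problem has finitely many solutions. One remaining generic matrix eliminates the spurious ones. The principle that one more generic measurement turns finiteness into uniqueness is familiar from algebraic phase retrieval; see, for example,~\cite{kiraly}. It cannot be applied to snapshots directly, because adding a snapshot changes the modes. The set $\mathcal R(C)$ is introduced to avoid this difficulty.

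\subsection{Step 1: Genericity and finiteness}

\begin{lemma}\label{lem:gen}
Let $(B,L)$ be real and generic, with mode form $C$.
\begin{enumerate}
\item[(a)] If $m\ge d$, then $C$ is generic and $\td(L/C)=\dim\mathcal Q(C)^\perp$.
\item[(b)] If $m=d-1$, then $\td(C)\ge(d-1)N_d-1$ and $\mathcal R(C)$ is finite.
\end{enumerate}
\end{lemma}

\begin{proof}
Since $\mathcal M_L(B)$ has simple spectrum, $\dim\mathcal Q(C)$ is the rank of the linear map $L'\mapsto[\mathcal M_L(B),\mathcal M_{L'}(B)]$. This rank is maximal at generic $(B,L)$, so examples give lower bounds.

Take $L=e_1e_1^\top$ and $v_{ii}=\mu_ix_1$ with distinct positive $\mu_i$. Take $v_{1a}=x_a$ for $2\le a\le d$, and let the other off-diagonal entries be zero. Then $Q_{1a}=(\mu_1+\mu_a)x_1x_a$ and $Q_{ab}=x_ax_b$ for $2\le a<b$. So the generic rank is $\binom d2$ when $m\ge d$. For $m=d-1$, substitute $x_d=x_2+\dots+x_{d-1}$. The span then contains every quadratic monomial except $x_1^2$, so the generic rank is at least $\binom d2-1$.

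We have $B=UCU^\top$ with $\td(U)\le\binom d2$. Also $L$ lies in the linear space $\mathcal Q(C)^\perp$, which is defined over $\Q(C)$. Therefore
\[
mN_d+N_m-\binom d2\ \le\ \td(C)+\td(L/C)\ \le\ \td(C)+N_m-\dim\mathcal Q(C).
\]
Together with $\td(C)\le mN_d$, this gives (a) and the first claim of (b).

Let $m=d-1$ and $C'\in\mathcal R(C)$. Then $\mathcal M_L(C')=\mathcal M_L(C)$ is diagonal with distinct entries. By \eqref{eq:skew}, the complex tuples whose $\mathcal M_L$ is diagonal with distinct entries form a smooth variety over $\Q(L)$. Its dimension is $mN_d-\binom d2=dN_m$, so $\td(C'/L)\le dN_m$. On the other hand, $\td(F(C')/L)=dN_m$ by Lemma~\ref{lem:sub}. Hence $C'$ is algebraic over $\Q(L,F(C))$. The algebraic set $\mathcal R(C)$ is thus countable, and so finite.
\end{proof}

\begin{lemma}\label{lem:imm}
If $m\ge d$ and $C$ is generic, then $F:V_m\to(\Sym_m)^d$ is an immersion at $C$. Moreover, every $C'$ with $F(C')=F(C)$ is algebraic over $\Q(C)$.
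\end{lemma}

\begin{proof}
First let $m=d$ and $v_{ij}=x_i+x_j$. A kernel vector of the differential satisfies $\sum_j(x_i+x_j)\dot v_{ij}=0$ for each $i$. Write $\dot v_{ij}=\sum_k\alpha_{ijk}x_k$ and set $x_i=0$. This gives $\alpha_{ijk}=-\alpha_{ikj}$ for $j,k\ne i$. In particular $\alpha_{ijj}=0$ and $\alpha_{iji}=\alpha_{jii}=0$ for $i\ne j$. For distinct indices we use the cyclic identity known from the uniqueness of the Levi-Civita connection:
\[
\alpha_{ijk}=-\alpha_{ikj}=-\alpha_{kij}=\alpha_{kji}=\alpha_{jki}=-\alpha_{jik}=-\alpha_{ijk}.
\]
So $\dot v_{ij}=0$ for $i\ne j$, and then $\dot v_{ii}=0$. The differential is injective at this point, and hence at generic points.

For $m>d$, a kernel vector at a generic $C$ therefore has $\dot C_a=0$ for $a\le d$. For $b>d$, the vector $\dot C_be_k$ is then orthogonal to the basis $C_1e_k,\dots,C_de_k$, so it vanishes. Finally, the Jacobian criterion gives $\td(F(C))=mN_d\ge\td(C')$. Hence $C'$ is algebraic over $\Q(F(C))\subseteq\Q(C)$.
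\end{proof}

\subsection{Step 2: Elimination of spurious solutions}

\begin{proposition}\label{prop:R}
If $m\ge d$ and $C$ is generic, then $\mathcal R(C)=\Gamma C$.
\end{proposition}

\begin{proof}
The group $\Gamma$ preserves $F$ and $\mathcal Q$, so $\Gamma C\subseteq\mathcal R(C)$. We prove the reverse inclusion.

\paragraph{A restriction with finitely many solutions.}
We construct $\tilde C\in V_{d-1}$, by adding a multiple of $C_d$ to one of $C_1,\dots,C_{d-1}$, such that
\begin{equation}\label{eq:restr}
\mathcal R(\tilde C)\text{ is finite}\qquad\text{and}\qquad\td(C_d/\tilde C)=N_d .
\end{equation}
Let $C^\circ\in V_{d-1}$ be a tuple as in Lemma~\ref{lem:gen}(b). For finiteness it suffices that $\tilde C$ and $C^\circ$ satisfy the same polynomial relations over $\Q$. The isomorphism $\Q(C^\circ)\to\Q(\tilde C)$ then extends to an automorphism of $\mathbb C$, which maps $\mathcal R(C^\circ)$ onto $\mathcal R(\tilde C)$.

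If $C^\circ$ is generic, take $\tilde C=(C_1,\dots,C_{d-1})$. Otherwise its relations form a prime ideal of height one, generated by an irreducible polynomial $f$. Suppose $f$ involves the $a$th matrix. Set $\tilde C_a=C_a+\tau C_d$, and $\tilde C_b=C_b$ for the other $b<d$. As a polynomial in $\tau$, $f(\tilde C)$ has positive degree, because its top coefficient is a nonzero polynomial evaluated at generic matrices. Choose a complex root $\tau$. The field $\Q(\tilde C,C_d,\tau)$ contains the entries of $C_1,\dots,C_d$, so
\[
dN_d\le\td(\tilde C)+\td(C_d/\tilde C)+1 .
\]
Here $\td(\tilde C)\le(d-1)N_d-1$ and $\td(C_d/\tilde C)\le N_d$, so both are equalities. The relations of $\tilde C$ form a prime ideal of height one containing $f$, which must be $(f)$. This proves \eqref{eq:restr}.

\paragraph{The column rotations are sign changes.}
Let $C'\in\mathcal R(C)$, and form $\tilde C'$ by the same linear combinations. Then $\tilde C'\in\mathcal R(\tilde C)$. So its entries lie in the algebraic closure $\Bbbk$ of $\Q(\tilde C)$.

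For each $k$, the vectors $C_1e_k,\dots,C_de_k$ form a basis. Since $Q_{kk}(C')=Q_{kk}(C)$, there is an orthogonal $O_k$ with $C'_ae_k=O_kC_ae_k$ for all $a\le m$. It maps the $d-1$ independent vectors $\tilde C_ae_k$ to $\tilde C'_ae_k$. At most two orthogonal matrices do this. Indeed, a linear map fixing the hyperplane $v^\perp$ pointwise is $I+uv^\top$, and orthogonality forces $u=cv$ with $2c+c^2v^\top v=0$. Hence $O_k$ has entries in $\Bbbk$.

The linear map
\[
X\longmapsto[\,O_1Xe_1\mid\dots\mid O_dXe_d\,]
\]
is defined over $\Bbbk$ and sends $C_d$ to the symmetric matrix $C'_d$. By \eqref{eq:restr}, $C_d$ satisfies no nontrivial linear equation over $\Bbbk$. So the map sends every symmetric matrix to a symmetric matrix.

Taking $X=e_ke_k^\top$ gives $O_ke_k=\pm e_k$. Taking $X=e_je_k^\top+e_ke_j^\top$ with $j\ne k$ shows that $O_ke_j$ lies in the span of $e_j$ and $e_k$. It is orthogonal to $O_ke_k$, so $O_ke_j=\epsilon_{jk}e_j$ for a sign $\epsilon_{jk}$. Symmetry of the image gives $\epsilon_{jk}=\epsilon_{kj}$. Thus $C'=\epsilon\circ C$, the entrywise product with a symmetric sign matrix.

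\paragraph{The signs come from $\Gamma$.}
After applying an element of $\Gamma$ to $C'$, we may assume $\epsilon_{1j}=1$ for all $j$. The space $\mathcal Q(X)+\mathcal Q(\epsilon\circ X)$ has dimension at most $\binom d2$ at the generic point $X=C$, and hence at every $X\in V_m$.

Suppose $\epsilon_{pq}=-1$ for some $2\le p\le q$. Define $X$ by $v_{1j}=x_j$ for $1\le j\le d$ and $v_{pq}=x_q$, with all other entries on or above the diagonal zero. Then
\[
Q_{ij}(X)+Q_{ij}(\epsilon\circ X)=2x_ix_j\quad(i<j),\qquad
Q_{1p}(X)-Q_{1p}(\epsilon\circ X)=2x_q^2 .
\]
These are $\binom d2+1$ independent forms, a contradiction. So $C'=C$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:snap}(i)}

Let $(B,L)$ be generic with mode form $C$, and let $C'$ belong to \eqref{eq:fiber}. By Lemmas~\ref{lem:gen}(a) and~\ref{lem:imm}, $C$ is generic and $C'$ is algebraic over $\Q(C)$. The matrix $L$ lies in $\mathcal Q(C)^\perp\cap\mathcal Q(C')^\perp$, a linear space defined over the algebraic closure of $\Q(C)$. Its dimension is therefore at least $\td(L/C)=\dim\mathcal Q(C)^\perp$. Hence $\mathcal Q(C')\subseteq\mathcal Q(C)$, and Proposition~\ref{prop:R} gives $C'\in\Gamma C$.\qed

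\section{Omitted Modes}\label{app:modes}

We prove Theorem~\ref{thm:modes}. For $r\le1$, \eqref{eq:thr} holds and all mode-wise distances are known, so Theorem~\ref{thm:snap}(i) applies. Assume $r\ge2$, and normalize $L=I_m$.

\subsection{Step 1: The form of a match}

Write a symmetric matrix in blocks of sizes $K$ and $r$ as
\[
\begin{pmatrix}(c_{jk})&b^\top\\ b&R\end{pmatrix},\qquad b=[\,b_1\mid\dots\mid b_K\,].
\]
The off-diagonal entries in the first $K$ columns of its square are
\[
q_{jk}=\sum_{l\le K}c_{jl}c_{lk}+b_j^\top b_k\quad(j<k\le K),\qquad
z_k=\sum_{j\le K}c_{kj}b_j+Rb_k\in\R^r .
\]
Let $\mathcal A$ be the space of quadratic forms on $\Sym_d$ spanned by the $q_{jk}$ and the coordinates of the $z_k$. A tuple $C$ defines the functional $\Sigma(q)=\sum_aq(C_a)$ on quadratic forms. The vectors $e_1,\dots,e_K$ are eigenvectors of $\mathcal M_L(C)$ exactly when $\Sigma\in\mathcal A^\perp$.

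Since $m\ge N_d$, the forms $v_{ij}$ with $i\le j$ are linearly independent for almost every tuple, in any orthonormal basis. On such tuples, $C\mapsto\Sigma$ is the Gram map of $N_d$ independent vectors, which is a submersion. Let $\mathcal Z$ be the set of those tuples for which $e_1,\dots,e_K$ are the leading modes and $\lambda_1>\dots>\lambda_{K+1}$. It is the preimage of an open subset of $\mathcal A^\perp$. Conjugation $\mathbb O(d)\times\mathcal Z\to V_m$ is a submersion onto a set of full measure, because simple eigenvectors and an orthonormal completion can locally be chosen smoothly. So it suffices to prove each almost-everywhere claim for almost every $\Sigma\in\mathcal A^\perp$.

Let $C\in\mathcal Z$, and let $C'$ be a $K$-match, written in an orthonormal basis that starts with its $K$ leading modes. By Lemma~\ref{lem:red}, the two pencils have the same sum of squares in each column $k\le K$. Subtracting these from the trace, they also have the same $\sum_k\|b_k\|^2+\|R\|_F^2$.

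Two lists of real linear forms with equal sums of squares have equal spans. Intersecting these spans shows that $c'_{jk}$ is a multiple of $c_{jk}$ for $j\ne k$, and that the coordinates of $b'_k$ are combinations of those of $b_k$. Column $k$ of $C'$ is an orthogonal transform of column $k$ of $C$, and this transform must then be block diagonal. It follows that $\|R'\|_F^2=\|R\|_F^2$. Hence $C'_a=\theta(C_a)$ for a linear map of the form
\[
\theta:\qquad c_{jk}\mapsto\epsilon_{jk}c_{jk},\qquad b_k\mapsto O_kb_k,\qquad R\mapsto O_0(R).
\]
Here $\epsilon$ is a symmetric sign matrix, $O_k\in\mathbb O(r)$, and $O_0$ is a linear isometry of $\Sym_r$. By changing the last $r$ basis vectors for $C'$, we arrange that $O_1=I_r$.

With $\mathcal A_\theta=\{q\circ\theta:q\in\mathcal A\}$, the match requires $\Sigma\in\mathcal A^\perp\cap\mathcal A_\theta^\perp$. Let $\kappa(\theta)$ be the codimension of this subspace in $\mathcal A^\perp$.

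\subsection{Step 2: Sufficiency}

Assume \eqref{eq:thr}. Then
\begin{equation}\label{eq:Kr}
K\ge r(r-1).
\end{equation}
For $r=2,3,4$, \eqref{eq:thr} reads $K\ge2,6,12$. For $r\ge5$, use $(r+1)(r+2)\ge8r$.

Classify each monomial by the set of indices in $\{1,\dots,K\}$ that occur in it an odd number of times. This set is $\{j,k\}$ for $q_{jk}$ and $\{k\}$ for $z_k$, and it is preserved by $\theta$. Therefore $\kappa=\kappa_0+\sum_{k\le K}\kappa_k$, where $\kappa_0$ counts the pairs $j<k$ with $q_{jk}\circ\theta\notin\R q_{jk}$, and
\[
\kappa_k=r-\dim U_k,\qquad U_k=\{u\in\R^r: u^\top(z_k\circ\theta)=v^\top z_k\text{ for some }v\in\R^r\}.
\]

\paragraph{The retained block.}
Comparing coefficients, $q_{jk}\circ\theta\in\R q_{jk}$ if and only if $(\epsilon_{k\cdot},O_k)=\pm(\epsilon_{j\cdot},O_j)$, where $\epsilon_{k\cdot}$ is row $k$ of $\epsilon$. This is an equivalence relation on $\{1,\dots,K\}$. If it has $p$ classes, then by \eqref{eq:Kr},
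\begin{equation}\label{eq:k0}
\kappa_0\ge\binom K2-\binom{K-p+1}2=\frac{(p-1)(2K-p)}2\ge(p-1)\binom r2 .
\end{equation}
Since $O_1=I_r$, the lists $(\epsilon,O_1,\dots,O_K)$ with $p$ classes form a set of dimension at most $(p-1)\binom r2$.

\paragraph{The omitted block.}
For $u\in U_k$, comparing coefficients gives
\begin{equation}\label{eq:Uk}
v=\epsilon_{kj}O_j^\top u\ \text{ for all }j\le K,\qquad O_0(R)u=S_k(R)u\ \text{ for all }R\in\Sym_r,
\end{equation}
where $S_k(R)=\epsilon_{kk}O_kRO_k^\top$. Let $\ell=\min_{1\le k\le K}\kappa_k$, and choose $k$ attaining the minimum. By \eqref{eq:Uk}, the range of $O_0S_k^{-1}-\mathrm{id}$ lies in the $N_\ell$-dimensional space of symmetric matrices that annihilate $U_k$. The isometry $O_0S_k^{-1}$ thus fixes the orthogonal complement of that space pointwise. Allowing $U_k$ to vary in its Grassmannian, for fixed $(\epsilon,O_1,\dots,O_K)$ the map $O_0$ lies in a set of dimension at most
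\[
\ell(r-\ell)+\binom{N_\ell}2=\ell\,g(\ell),\qquad g(\ell)=r-\ell+\frac{(\ell-1)(\ell+1)(\ell+2)}8 .
\]
The function $g$ is convex on $[1,r]$. We have $g(1)=r-1<K$ by \eqref{eq:Kr}, and $g(r)<K$ by \eqref{eq:thr}. So $\ell g(\ell)<K\ell$ for $1\le\ell\le r$.

\paragraph{Combining the bounds.}
Partition the maps $\theta$ into semialgebraic strata according to $(p,\ell)$. If $\ell\ge1$, the stratum has dimension at most
\[
(p-1)\binom r2+\ell g(\ell)<\kappa_0+K\ell\le\kappa(\theta)
\]
for each of its members $\theta$. If $\ell=0$, then \eqref{eq:Uk} and $O_1=I_r$ give $O_j=\pm I_r$ for all $j$, and $O_0=\epsilon_{kk}\,\mathrm{id}$. The stratum is then finite, and $\kappa\ge1$ by \eqref{eq:k0} unless $p=1$. Hence, for $(p,\ell)\ne(1,0)$, the union of the subspaces $\mathcal A^\perp\cap\mathcal A_\theta^\perp$ over the stratum has dimension less than $\dim\mathcal A^\perp$. Almost every $\Sigma$ avoids these unions.

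If $(p,\ell)=(1,0)$, there are signs $\sigma_k$ with $O_k=\sigma_kI_r$ and $\epsilon_{jk}=\epsilon_{11}\sigma_j\sigma_k$, and $O_0=\epsilon_{11}\mathrm{id}$. Then $C'=\epsilon_{11}DCD$ for $D=\diag(\sigma_1,\dots,\sigma_K,\epsilon_{11}I_r)$. So almost every sequence is $K$-determined.

\subsection{Step 3: Necessity}

Suppose \eqref{eq:thr} fails. Equivalently, $Kr\le\binom{N_r}2=\dim\mathcal G$, where $\mathcal G$ is the isometry group of $\Sym_r$. For $O\in\mathcal G$, let $C^O$ be obtained from $C\in\mathcal Z$ by applying $O$ to the block $R$. Let $\xi$ be the array of values $\Sigma(R_{\alpha\beta}\,(b_k)_\gamma)$, and define
\[
\varphi_\xi:\mathcal G\to\R^{Kr},\qquad\varphi_\xi(O)=\bigl(\Sigma(O(R)b_k)\bigr)_{k\le K}.
\]
If $\varphi_\xi(O)=\varphi_\xi(\mathrm{id})$, then $e_1,\dots,e_K$ are eigenvectors for $C^O$ with the same eigenvalues as for $C$. Provided the other eigenvalues stay below $\lambda_K$, the tuple $C^O$ is a $K$-match. This proviso holds for $O$ near the identity. It holds for all such $O$ if $\lambda_K>\sum_{k>K}\lambda_k$, since the other eigenvalues are nonnegative and their sum is unchanged.

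Distinct matches of this form are inequivalent. An equivalence between two of them must have $W=\diag(\sigma_1,\dots,\sigma_K,W_0)$. The common entry $c_{11}$ forces the global sign to be $+1$, and the common column $b_1$ forces $W_0=\pm I_r$. So their blocks $R$ coincide.

Let $\varrho$ be the largest rank of the differential of $\varphi_\xi$, over all arrays $\xi$ and all points of $\mathcal G$. We have $\varphi_\xi(OO')=\varphi_{\xi'}(O)$, where $\xi'$ is the array associated with $O'(R)$ and $b$. So rank $\varrho$ is attained at the identity for some $\xi$, and hence for almost every $\xi$. The linear map $\Sigma\mapsto\xi$ is onto on $\mathcal A^\perp$, because the equations $\Sigma(z_k)=0$ can be solved for the values $\Sigma(c_{kk}b_k)$. Thus rank $\varrho$ is attained at the identity for almost every $\Sigma$.

By the constant rank theorem, the level set through the identity is locally a manifold of dimension $\dim\mathcal G-\varrho\ge\dim\mathcal G-Kr$. If this dimension is positive, we obtain a continuum of inequivalent matches. This covers the case $Kr<\dim\mathcal G$.

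Otherwise $\varrho=Kr=\dim\mathcal G$. If the identity were the only point of its level set, $\varphi_\xi$ would have a regular value with exactly one preimage. This is impossible, because a map from a compact manifold of dimension $Kr$ to $\R^{Kr}$ has degree zero modulo two. So there is a second solution, and it is a match when $\lambda_K>\sum_{k>K}\lambda_k$. This last condition defines a nonempty open set of tuples, which completes the proof.\qed

\section{Reconstruction and Stability}\label{app:recon}

\begin{proof}[Proof of Proposition~\ref{prop:op}]
After a conjugation, we may assume that $B$ and $B'$ have equal operators. The proof of Lemma~\ref{lem:red} shows that $B'$ follows the design, and polarization gives $B'_aB'_b+B'_bB'_a=B_aB_b+B_bB_a$ for all $a,b$. Work in a basis where $B_1=\diag(\mu)$. Almost everywhere the $|\mu_i|$ are distinct and nonzero. Since $B_1'$ commutes with $B_1'^2=B_1^2$, we have $B_1'=\diag(\sigma_i\mu_i)$ for some signs $\sigma_i$. The equations with $b=1$ give
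\[
(B'_a)_{ij}=\frac{\mu_i+\mu_j}{\sigma_i\mu_i+\sigma_j\mu_j}\,(B_a)_{ij}.
\]
Then $\tr B_2'^2=\tr B_2^2$ becomes
\[
\sum_{\sigma_i\ne\sigma_j}\frac{4\mu_i\mu_j}{(\mu_i-\mu_j)^2}\,(B_2)_{ij}^2=0 .
\]
For each nonconstant sign vector, this fails for almost every $B_2$. So the signs are equal, and $B'_a=\sigma_1B_a$ for all $a$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:coupling}]
We have $E_k=Z_kZ_k^\top$ with $Z_k=[\,\beta_{1k}\mid\dots\mid\beta_{dk}\,]$. The matrices $Z_j$ and $Z_k$ share the column $\beta_{jk}$, and independence gives the stated intersection. Since $Z_k$ has full column rank, $Z_k^\top E_k^+Z_k=I_d$, which gives the normalization. Finally, $\beta_{jk}$ is the image of the coefficient vector of $v_{jk}$ under the injective map $\alpha\mapsto J\sum_a\alpha_ah_a$. The mode form is almost everywhere generic by Lemma~\ref{lem:gen}(a). So any $2d-1$ distinct coupling curves are independent when $m\ge2d-1$.
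\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:stab}]
Let $(B,L)$ be generic, and let $C$ and $C'$ be mode forms of $B$ and $B'$. By Lemma~\ref{lem:red}, $\|F(C')-F(C)\|=O(\varepsilon)$. By Lemmas~\ref{lem:gen}(a) and~\ref{lem:imm}, $F$ is an immersion at $C$. So there are a neighborhood $\mathcal N$ of $C$ and a constant $c_1$ with
\[
\|X-C\|\le c_1\|F(X)-F(C)\|\qquad(X\in\mathcal N).
\]
Along any sequence with $\varepsilon\to0$, the tuples $C'$ are bounded and their limit points lie in \eqref{eq:fiber}. That set is $\Gamma C$ by Theorem~\ref{thm:snap}(i). Hence, for all sufficiently small $\varepsilon$, some $\gamma\in\Gamma$ has $\gamma C'\in\mathcal N$. Since $F$ is $\Gamma$-invariant, $\|\gamma C'-C\|=O(\varepsilon)$, and the bound on $\operatorname{dist}(B,B')$ follows.
\end{proof}

\end{document}
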